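\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\tr}{^\top}
\newcommand{\calK}{\mathcal K}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}
\newcommand{\zbf}{\mathbf z}
\newcommand{\dbf}{\mathbf d}
\newcommand{\ebf}{\mathbf e}
\newcommand{\gbf}{\mathbf g}
\newcommand{\rbf}{\mathbf r}
\newcommand{\sbf}{\mathbf s}
\newcommand{\ubf}{\mathbf u}
\newcommand{\wbf}{\mathbf w}
\newcommand{\Rbf}{\mathbf R}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Convergence Proof for the Parallel Inexact
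Levenberg-Marquardt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parallel Inexact Levenberg-Marquardt (PILM) method of Fodor,
Jakoveti\'c, Kreji\'c and Malaspina solves large nonlinear least squares
problems by applying a few block Jacobi iterations to each
Levenberg-Marquardt system. Its main convergence theorem says that all
accumulation points are stationary if enough inner iterations are performed.
We give a short, self-contained proof, based on the fact that every inner
iteration decreases the quadratic model. The proof also gives more: any
positive number of inner iterations is enough, and the Jacobian need not be
Lipschitz continuous. We then obtain the linear, superlinear and quadratic
local rates of the method, with their original constants and neighborhoods,
from one argument that makes no reference to the rank or the eigenspaces of
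the Gauss-Newton matrix.

\medskip
\noindent Keywords: nonlinear least squares; inexact Levenberg-Marquardt
method; block Jacobi iteration; nonmonotone line search; local error bound.
\end{abstract}

\section{Introduction}

Recovering the positions of many points from noisy distances and angles, as
in the adjustment of a cadastral map, leads to a nonlinear least squares
problem
\begin{equation}\label{LS}
\min_{\xbf\in\R^n}F(\xbf),\qquad F(\xbf)=\frac12\|\Rbf(\xbf)\|^2,
\end{equation}
where $\Rbf:\R^n\to\R^m$ collects the residuals of the measurements. For very
large $n$, the linear systems of the Levenberg-Marquardt (LM) method become
too expensive to solve directly. Measurements, however, usually relate nearby
points. The unknowns can then be grouped into blocks that few residuals link
together, and the problem is called nearly separable \cite{SLM}.

Kreji\'c, Malaspina and Swaenen \cite{SLM} used this structure to replace the
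LM system by a block diagonal system with a corrected right-hand side. Fodor,
Jakoveti\'c, Kreji\'c and Malaspina \cite{PILM} then introduced PILM, in
which the $k$-th direction is the result of $\ell_k$ parallel block Jacobi
iterations and the step size comes from a nonmonotone line search. Their main
result, \cite[Theorem 3.1]{PILM}, is global convergence: if the Jacobian is
Lipschitz continuous, the damping parameter dominates the coupling between
blocks, and $\ell_k\ge\ell$ with $\ell$ large enough, then every accumulation
point is stationary. Their proof, the only one we know of, regards the
direction as a perturbation of the exact LM direction. It uses a lemma with
five estimates, four nested subsequences, two case distinctions, and a final
choice of $\ell$ that makes the perturbation small. Two local theorems for
the unit step size, \cite[Theorems 3.2 and 3.3]{PILM}, rest on six further
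lemmas.

Our main contribution is a simpler proof of the global theorem. We never
compare the direction with the exact one. The first inner iteration already
decreases the LM model by a definite amount, and the later ones cannot
increase it. This gives one inequality, which bounds the direction and shows
that it is a descent direction. Passing to the limit in that inequality, and
testing a single step size, finishes the proof. No estimate of the error in
the linear system is needed, and the theorem follows with $\ell=1$ and
without Lipschitz continuity. To cover all the convergence theorems of
\cite{PILM}, we also derive both local results from two short lemmas and one
induction.

The tools we use are classical. The identity for the decrease of the model is
the one behind the Householder-John theorem on splittings of positive
definite matrices, see \cite{Ortega}. That a truncated splitting iteration
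can define a positive definite approximate inverse is known from polynomial
preconditioning \cite{Adams,DGR}, and truncated Newton methods \cite{DS}
likewise obtain descent from an inner solver that is stopped early. The
closest result we know in distributed optimization is
\cite[Lemma 2]{NN}, on the Network Newton method for strongly convex
problems. There the remainder of the splitting is semidefinite, whereas in
PILM it has zero trace and so is indefinite unless it vanishes. Line searches
with a summable tolerance appear in \cite{LF}, and fixing a trial step at the
limit point is a standard device for Armijo-type rules, see \cite{Polak}.

The local analysis follows the error bound approach of \cite{YF}, which was
extended to inexact steps in \cite{DYF} and to nonzero residuals in
\cite{BGS}. The analyses in \cite{BGS,FBGB} treat constant and diminishing
rank separately, and the one in \cite{PILM} splits the step between two
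invariant subspaces of the Gauss-Newton matrix. We bound the step as is done
for the regularized Newton method \cite{LFQY}. This estimate is already used
in \cite{PILM} on one of the two subspaces; applying it to the whole space
makes the splitting unnecessary.

Section \ref{sec:method} recalls the method. Section \ref{sec:conv} contains
the global and then the local analysis, and Section \ref{sec:concl}
concludes. The algorithm is unchanged, so we refer to \cite{PILM} for its
implementation and numerical performance.

Throughout, vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm or
the induced matrix norm, and $\N=\{1,2,\dots\}$. We write $J$ for the
Jacobian of $\Rbf$, $\gbf=J\tr\Rbf$ for the gradient of $F$, and $H=J\tr J$.
A superscript $k$ on a function denotes its value at $\xbf^k$.

\section{Distributed Inexact LM method}\label{sec:method}

Fix a partition of the variables into $K$ blocks and write
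\[
H(\xbf)=P(\xbf)+B(\xbf),
\]
where $P$ consists of the diagonal blocks of $H$ and $B$ of the off-diagonal
ones. Both matrices are symmetric and depend continuously on $J$. Moreover,
$P$ is positive semidefinite, because its blocks are principal submatrices of
$H$.

Given a damping parameter $\mu_k>0$, put $D^k=P^k+\mu_kI$. The LM system at
$\xbf^k$ is $(D^k+B^k)\dbf=-\gbf^k$, and the block Jacobi iteration for it is
\begin{equation}\label{inner}
\ybf^0=\mathbf 0,\qquad D^k\ybf^{l+1}=-\gbf^k-B^k\ybf^l,\quad l\ge0.
\end{equation}
Each step consists of $K$ independent linear systems, one for each block.

\begin{alg}[PILM \cite{PILM}]\label{alg}
Given $\xbf^0\in\R^n$, $c>0$, and sequences $\ell_k\in\N$ and
$\varepsilon_k>0$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item Choose $\mu_k$, run \eqref{inner}, and set $\dbf^k=\ybf^{\ell_k}$.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$
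with
\begin{equation}\label{test}
F(\xbf^k+\alpha\dbf^k)\le F(\xbf^k)-c\alpha^2\|\gbf^k\|^2+\varepsilon_k.
\end{equation}
\item Set $\xbf^{k+1}=\xbf^k+\alpha_k\dbf^k$.
\end{enumerate}
\end{alg}

\begin{remark}
Since $F$ is continuous and $\varepsilon_k>0$, every small $\alpha$ satisfies
\eqref{test}, so $\alpha_k$ exists. If $\gbf^k=\mathbf 0$, then \eqref{inner}
gives $\dbf^k=\mathbf 0$. We keep this value of $\dbf^k$ when a damping rule
returns $\mu_k=0$ at a stationary iterate.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

The assumptions carry the same labels as in \cite{PILM}. The global analysis
needs only the following one.

\begin{assumption}{E2}\label{E2}
The map $\Rbf$ is of class $C^1$ on $\R^n$.
\end{assumption}

\subsection{Global Convergence}

\begin{lemma}\label{lem:model}
If $\mu_k>\|B^k\|$, then for every $\ell_k\in\N$
\begin{equation}\label{key}
(\gbf^k)\tr\dbf^k+\frac{\mu_k}{2}\|\dbf^k\|^2
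\le-\frac{\mu_k-\|B^k\|}{2}\,\|(D^k)^{-1}\gbf^k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and let $Q(\ybf)=\gbf\tr\ybf+\frac12\ybf\tr(D+B)\ybf$.
With $\sbf=\ybf^{l+1}-\ybf^l$, equation \eqref{inner} says that
$\nabla Q(\ybf^l)=-D\sbf$. Since $D\succeq\mu I$,
\[
Q(\ybf^{l+1})-Q(\ybf^l)
=-\sbf\tr D\sbf+\tfrac12\sbf\tr(D+B)\sbf
\le-\tfrac12(\mu-\|B\|)\|\sbf\|^2\le0 .
\]
As $Q(\ybf^0)=0$, we get
$Q(\dbf)\le Q(\ybf^1)\le-\frac12(\mu-\|B\|)\|\ybf^1\|^2$. This implies
\eqref{key}, because $\ybf^1=-D^{-1}\gbf$ and $D+B=H+\mu I\succeq\mu I$.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumption \ref{E2} hold, let $\sum_k\varepsilon_k<\infty$, and let
$\mu_k=\max\{\mu_{\min},C_\mu\|B^k\|\}$ with $\mu_{\min}>0$ and $C_\mu>1$.
Then, for every $\xbf^0\in\R^n$ and every choice of the numbers
$\ell_k\in\N$, all accumulation points of the sequence generated by
Algorithm \ref{alg} are stationary for $F$.
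\end{theorem}

\begin{proof}
Summing \eqref{test} over the accepted steps and using $F\ge0$ gives
\begin{equation}\label{sum}
c\sum_k\alpha_k^2\|\gbf^k\|^2\le F(\xbf^0)+\sum_k\varepsilon_k<\infty .
\end{equation}
Suppose that $\xbf^k\to\xbf^*$ along an infinite index set $\calK$, and that
$\gbf^*=\gbf(\xbf^*)\ne\mathbf 0$. The quantities $\gbf^k,\mu_k,B^k,D^k$ are
continuous functions of $\xbf^k$, so along $\calK$ they tend to their values
at $\xbf^*$. The damping rule gives $\mu>\|B\|$ at every point, including
$\xbf^*$. Hence \eqref{key} holds for all $k$, and its right-hand side has a
negative limit along $\calK$. Moreover, \eqref{key} and the Cauchy-Schwarz
inequality give $\|\dbf^k\|\le2\|\gbf^k\|/\mu_{\min}$, so we may assume that
$\dbf^k\to\dbf^*$ along $\calK$. In the limit, \eqref{key} yields
$(\gbf^*)\tr\dbf^*<0$.

Since $F(\xbf^*+\alpha\dbf^*)=F(\xbf^*)+\alpha(\gbf^*)\tr\dbf^*+o(\alpha)$,
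we can fix $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\[
F(\xbf^*+\alpha\dbf^*)<F(\xbf^*)-c\alpha^2\|\gbf^*\|^2 .
\]
By continuity, this $\alpha$ satisfies \eqref{test} for all large
$k\in\calK$, and so $\alpha_k\ge\alpha$ for these $k$. As
$\|\gbf^k\|\to\|\gbf^*\|>0$ along $\calK$, this contradicts \eqref{sum}.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{PILM} is the same statement with two more hypotheses:
$J$ is Lipschitz continuous, and $\ell_k\ge\ell$ with $\ell$ large enough.
There, $\ell$ is chosen from bounds along a subsequence of the iterates,
which themselves depend on the numbers $\ell_k$. No such dependence arises
above.
\end{remark}

\begin{remark}
Theorem \ref{thm:global} fails for every $C_\mu\in(0,1)$. Take $K\ge3$ with
$C_\mu(K-1)\le K-2$, blocks of size one, the single residual
$x_1+\dots+x_K$, and $\mu_{\min}=K-2$. Then $P^k=I$, $\|B^k\|=K-1$ and
$B^k\gbf^k=(K-1)\gbf^k$. It follows that $D^k=(K-1)I$ and
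$\ybf^2=\mathbf 0$. With $\ell_k=2$ for all $k$, the method never leaves its
starting point.
\end{remark}

\subsection{Local Convergence}

In this subsection, as in \cite{PILM}, the line search is replaced by
$\alpha_k=1$. Let $S$ be the closed set of stationary points of $F$. Fix
$\xbf^*\in S$ and $r\in(0,1)$, and let $B_r$ be the open ball with center
$\xbf^*$ and radius $r$. Assumption \ref{E2} and the three assumptions below
are in force for the rest of the section.

\begin{assumption}{E3}\label{E3}
$\|J(\xbf)-J(\ybf)\|\le L\|\xbf-\ybf\|$ for all $\xbf,\ybf\in B_r$.
\end{assumption}

\begin{assumption}{E4}\label{E4}
For some $\omega>0$, $\omega\dist(\xbf,S)\le\|\gbf(\xbf)\|$ for all
$\xbf\in B_r$.
\end{assumption}

\begin{assumption}{E5}\label{E5}
For some $\sigma>0$ and $\delta\in[0,1]$, and for all $\xbf\in B_r$ and
$\zbf\in S\cap B_r$,
\[
\|(J(\xbf)-J(\zbf))\tr\Rbf(\zbf)\|\le\sigma\|\xbf-\zbf\|^{1+\delta}.
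\]
\end{assumption}

Let $L_2$ and $R_{\max}$ be upper bounds for $\|J\|$ and $\|\Rbf\|$ on $B_r$,
and put $L_3=L_2^2+LR_{\max}$ and $L_4=\frac12LL_2$. We expand the gradient
around a stationary point, so that the same estimate serves at the current
iterate and at the next one.

\begin{lemma}\label{lem:taylor}
For all $\xbf,\ybf\in B_r$ and $\zbf\in S\cap B_r$ we have
$\|\gbf(\ybf)\|\le L_3\|\ybf-\zbf\|$ and
\[
\|\gbf(\ybf)-H(\xbf)(\ybf-\zbf)\|\le
L_4\big(3\|\ybf-\xbf\|+\|\xbf-\zbf\|\big)\|\ybf-\zbf\|
+\sigma\|\ybf-\zbf\|^{1+\delta}.
\]
\end{lemma}

\begin{proof}
Let $\tilde J=\int_0^1J(\zbf+\tau(\ybf-\zbf))\,d\tau$. Then
$\|\tilde J\|\le L_2$ and $\Rbf(\ybf)=\Rbf(\zbf)+\tilde J(\ybf-\zbf)$. Since
$J(\zbf)\tr\Rbf(\zbf)=\mathbf 0$,
\[
\gbf(\ybf)=J(\ybf)\tr\tilde J(\ybf-\zbf)+(J(\ybf)-J(\zbf))\tr\Rbf(\zbf).
\]
With Assumption \ref{E3}, this gives the first claim. For the second, bound
the last term by Assumption \ref{E5}. Assumption \ref{E3} gives
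$\|\tilde J-J(\xbf)\|\le\frac L2(\|\ybf-\xbf\|+\|\xbf-\zbf\|)$, so the matrix
\[
J(\ybf)\tr\tilde J-H(\xbf)
=(J(\ybf)-J(\xbf))\tr\tilde J+J(\xbf)\tr(\tilde J-J(\xbf))
\]
has norm at most $L_4(3\|\ybf-\xbf\|+\|\xbf-\zbf\|)$.
\end{proof}

The accuracy of the inner iteration now matters. By \eqref{inner}, the
residuals $\rbf^l=(D^k+B^k)\ybf^l+\gbf^k$ satisfy
$\ybf^{l+1}=\ybf^l-(D^k)^{-1}\rbf^l$, and hence
$\rbf^{l+1}=-B^k(D^k)^{-1}\rbf^l$. Since $\rbf^0=\gbf^k$, we get, as in
\cite{PILM},
\begin{equation}\label{res}
\|(H^k+\mu_kI)\dbf^k+\gbf^k\|\le\rho_k^{\ell_k}\|\gbf^k\|,\qquad
\rho_k:=\|B^k(D^k)^{-1}\|\le\frac{\|B^k\|}{\mu_k}.
\end{equation}

Write $t_k=\dist(\xbf^k,S)$. Both parameter choices of \cite{PILM} have the
following form: for some $\theta\in[0,\delta]$, $0<m_\mu\le M_\mu$ and
$C_\eta\ge0$,
\begin{equation}\label{par}
m_\mu t_k^\theta\le\mu_k\le M_\mu t_k^\theta
\quad\text{and}\quad
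\rho_k^{\ell_k}\le C_\eta t_k^\theta
\qquad\text{whenever }\xbf^k\in B_r\setminus S.
\end{equation}
Fix any constant
\begin{equation}\label{c1}
c_1\ge1+\frac{L_4+\sigma+C_\eta L_3}{m_\mu},
\end{equation}
and define, for $t\ge0$ and with $t^0=1$, the nondecreasing function
\[
\varphi(t)=c_1M_\mu t^\theta+\sigma c_1^{1+\delta}t^\delta+L_4c_1(3c_1+1)t .
\]

\begin{lemma}\label{lem:step}
Let \eqref{par} hold. If $\|\xbf^k-\xbf^*\|+c_1t_k<r$, then
$\|\dbf^k\|\le c_1t_k$ and $\omega t_{k+1}\le\varphi(t_k)t_k$.
\end{lemma}

\begin{proof}
Drop the index $k$. If $t=0$, then $\dbf=\mathbf 0$ and both claims hold.
Otherwise $0<t<1$. Let $\zbf$ be a point of $S$ nearest to $\xbf$. Since
$c_1\ge1$, both $\xbf$ and $\zbf$ lie in $B_r$. Put
\[
\ebf=\xbf-\zbf,\qquad \ubf=\ebf+\dbf,\qquad
\wbf=\big[(H+\mu I)\dbf+\gbf\big]-\big[\gbf-H\ebf\big].
\]
By \eqref{res}--\eqref{c1} and Lemma \ref{lem:taylor} with $\ybf=\xbf$,
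\[
\|\wbf\|\le C_\eta L_3t^{1+\theta}+L_4t^2+\sigma t^{1+\delta}
\le(c_1-1)\mu t .
\]
Now $(H+\mu I)\dbf=\wbf-H\ebf$ and $(H+\mu I)\ubf=\wbf+\mu\ebf$. As
$H\succeq0$, we have $\|(H+\mu I)^{-1}\|\le1/\mu$ and
$\|H(H+\mu I)^{-1}\|\le1$, where the two factors commute. Therefore
\[
\|\dbf\|\le c_1t,\qquad\|\ubf\|\le c_1t,\qquad\|H\ubf\|\le c_1\mu t .
\]
In particular $\xbf+\dbf\in B_r$. Assumption \ref{E4} and Lemma
\ref{lem:taylor} with $\ybf=\xbf+\dbf$ then give
\[
\omega t_{k+1}\le\|\gbf(\xbf+\dbf)\|
\le c_1\mu t+L_4(3c_1+1)c_1t^2+\sigma(c_1t)^{1+\delta}
\le\varphi(t)t. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:local}
Let \eqref{par} hold, and suppose that
\begin{equation}\label{start}
\nu\in(0,1),\qquad
\|\xbf^0-\xbf^*\|<\varepsilon\le\frac{r(1-\nu)}{1+c_1-\nu}.
\end{equation}
If $\varphi(\varepsilon)\le\omega\nu$, then the iterates stay in $B_r$,
converge to a point of $S\cap B_r$, and satisfy
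\begin{equation}\label{rate}
t_{k+1}\le\frac{\varphi(t_k)}{\omega}\,t_k\le\nu t_k,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Psi_k=\|\xbf^k-\xbf^*\|+c_1t_k/(1-\nu)$. Since
$t_0\le\|\xbf^0-\xbf^*\|$, condition \eqref{start} gives $t_0<\varepsilon$
and $\Psi_0<r$. Suppose that $t_k\le\varepsilon$ and $\Psi_k\le\Psi_0$. Then
Lemma \ref{lem:step} applies and gives $\|\dbf^k\|\le c_1t_k$ and
\eqref{rate}. Hence $t_{k+1}\le\varepsilon$ and
\[
\Psi_{k+1}\le\|\xbf^k-\xbf^*\|+c_1t_k+\frac{c_1\nu t_k}{1-\nu}=\Psi_k .
\]
By induction, these estimates hold for all $k$. Thus $t_k\to0$ and
$\sum_k\|\dbf^k\|\le c_1t_0/(1-\nu)$, so the iterates converge to a point of
$S$. They and their limit lie within distance $\Psi_0<r$ of $\xbf^*$.
\end{proof}

It remains to read off the two local theorems of \cite{PILM}. They are stated
in terms of the constant
\[
c_2=L_4c_1^2+LL_2(1+c_1)+LL_2(1+c_1)^2=L_4(3c_1^2+6c_1+4).
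\]

\begin{corollary}\label{cor}
Let \eqref{c1} and \eqref{start} hold. In each of the following cases,
$t_{k+1}\le\nu t_k$ for all $k$, and $\{\xbf^k\}$ converges to a point of
$S\cap B_r$.
\begin{enumerate}[i)]
\item $\mu_k=\max\{\mu_{\min},C_\mu\|B^k\|\}$ with $\mu_{\min}>0$ and
$C_\mu>1$, $\ell_k\ge\ell$, and $c_4+c_2\varepsilon\le\omega\nu$, where
\[
c_4=\sigma+\sigma(1+c_1)^2+L_3C_\mu^{-\ell}+c_1\mu_{\max}.
\]
Here $\mu_{\max}$ is an upper bound for
$\max\{\mu_{\min},C_\mu\|B(\xbf)\|\}$ on $B_r$, and \eqref{c1} is taken with
$m_\mu=\mu_{\min}$ and $C_\eta=C_\mu^{-\ell}$.
\item $\delta\in(0,1]$, condition \eqref{par} holds with $\theta=\delta$, and
$c_3\varepsilon^\delta\le\omega\nu$, where
\[
c_3=c_2+\sigma+\sigma(1+c_1)^{1+\delta}+L_3C_\eta+c_1M_\mu .
\]
\end{enumerate}
In case ii) we also have $t_{k+1}\le(c_3/\omega)\,t_k^{1+\delta}$, so
$t_k\to0$ superlinearly, and quadratically if $\delta=1$.
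\end{corollary}

\begin{proof}
Note that $\varepsilon<1$ and $L_4c_1(3c_1+1)\le c_2$. In case i),
\eqref{res} gives $\rho_k^{\ell_k}\le C_\mu^{-\ell}$. So \eqref{par} holds
with $\theta=0$ and $M_\mu=\mu_{\max}$, and
$\varphi(\varepsilon)\le c_4+c_2\varepsilon$. In case ii),
$\varphi(t)\le c_3t^\delta$ for $t\in[0,1]$. In both cases Theorem
\ref{thm:local} applies.
\end{proof}

\begin{remark}
In \cite{PILM}, $c_1=(a^2+b^2)^{1/2}$, where $b$ is the right-hand side of
\eqref{c1} and $a$ involves the smallest positive eigenvalue of $H(\xbf^*)$.
This value satisfies \eqref{c1}. Cases i) and ii) therefore contain Theorems
3.2 and 3.3 of \cite{PILM}, with the same constants and the same radius
$\varepsilon$. The two remaining assumptions of that paper are not needed
here. Assumption E1, namely $\|B\|\le C_B\|H\|$, only supplies the admissible
value $\mu_{\max}=\max\{\mu_{\min},C_\mu C_BL_2^2\}$. Assumption E6, that
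$\|B\|$ is less than the smallest eigenvalue of $P$, only ensures
$\rho_k<1$, so that the second condition in \eqref{par} can be met by taking
$\ell_k$ large.
\end{remark}

\section{Conclusion}\label{sec:concl}

Once the damping parameter exceeds the norm of the off-diagonal part of the
Gauss-Newton matrix, the inner iteration of PILM is a descent method for the
LM model. Global convergence follows from this fact by continuity, for
continuously differentiable residuals and any positive number of inner
iterations. The accuracy of the inner solves enters only the local analysis,
where one estimate yields the linear, superlinear and quadratic rates of
\cite{PILM}.

\end{document}
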